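# Threshold Rounding for PDHG Sharpness with an Application to QUBO

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dentes and Lu proved an explicit linear rate for the restarted Halpern primal–dual hybrid gradient method (PDHG) on the LP relaxation of quadratic unconstrained binary optimization (QUBO). Their argument classifies the bases of two auxiliary linear programs. We give a shorter proof from one rounding identity. Averaging gives the primal error bound, and the minimax theorem on a smaller box gives the dual one. The proof recovers their theorem in full, replaces its factor $\sqrt n$ by $\sqrt2$, and drops the hypothesis $n\ge5$. On a family of stars, the resulting sharpness constant is within a factor of $9$ of the best possible.

## 1 Introduction

PDHG [3] underlies many first-order solvers for large linear programs. With restarts it converges linearly, at a speed determined by a sharpness constant [1, 15]. That constant is usually hard to evaluate. Combinatorial structure helps: Hinder [11] bounded it for totally unimodular programs, and Cole et al. [4] analyzed a different first-order method through circuit imbalances.

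Dentes and Lu [5] recently bounded it for the *roof dual* [9], the standard relaxation of QUBO, written as a saddle problem over two boxes. For an instance $W$ with integral coefficients, $n$ variables and $m$ quadratic terms, their Theorem 1 gives restart epochs of length $O(\|W\|_F\,m\sqrt n)$ at a constant step size.

Most of their proof goes into bounding the distance to optimality by the duality gap. They lift the primal and dual problems to two polytopes and prove separately that each has half-integral vertices, using Schur complements, spanning trees and determinant expansions. They then estimate both diameters and project back. This takes five lemmas, a corollary and a closing computation.

We work on the two original boxes. The main observation is that the primal problem has a half-integral minimizer *for every choice of the dual box*. We may therefore shrink that box around a nearly optimal dual point, and check at half-integral points alone that the optimal value is unchanged. The smaller box must then contain a dual optimum.

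The paper makes two contributions.

- **A direct error bound.** Lemma 1 and Proposition 2 in Appendix A replace the whole polyhedral argument. They use no lifted polytope, basis or determinant, and no half-integrality of dual solutions.
- **A stronger rate.** Theorem 1 contains [5, Theorem 1] and shortens the epoch bound to $O(\|W\|_F\,m)$. Its proof is self-contained apart from the minimax theorem.

The rounding itself is classical. Integrality proofs by a shared random threshold appear in [2]. The half-integral version is the decomposition behind Qi's Lovász extension [18], which Kolmogorov [13] related to roof duality. Using the spacing of objective values on the primal side follows [5]. Proximity bounds akin to our dual one have been obtained from augmenting paths [8, Lemma 4.1] and from circuit decompositions [7]. Our step is to get the dual bound from the primal rounding.

**Notation.** For $M\succ0$, let $\langle u,v\rangle_M:=u^\top Mv$, with associated norm $\|\cdot\|_M$, distance $\operatorname{dist}_M$ and diameter $\operatorname{diam}_M$. Distance in the maximum norm is $\operatorname{dist}_\infty$. A *box* is a product of nonempty compact intervals. The points of $\{0,\frac12,1\}^n$ are called *half-integral*.

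## 2 Restarted Halpern PDHG and its guarantees

Let $\mathcal X$ and $\mathcal Y$ be nonempty polytopes, and consider
$$
\mathrm{OPT}:=\min_{x\in\mathcal X}\max_{y\in\mathcal Y}L(x,y),\qquad L(x,y):=\langle c,x\rangle+\langle y,\,q-Ax\rangle .
$$
Von Neumann's minimax theorem says that, for such an $L$ on any two nonempty polytopes, the minimum and maximum may be exchanged.

Put $L_P(x):=\max_{y\in\mathcal Y}L(x,y)$ and $L_D(y):=\min_{x\in\mathcal X}L(x,y)$. Let $\mathcal X^\star\subseteq\mathcal X$ and $\mathcal Y^\star\subseteq\mathcal Y$ be the sets on which these functions equal $\mathrm{OPT}$. Write $\mathcal Z:=\mathcal X\times\mathcal Y$, $\mathcal Z^\star:=\mathcal X^\star\times\mathcal Y^\star$ and $\operatorname{gap}(x,y):=L_P(x)-L_D(y)$.

### 2.1 The algorithm

Fix a step size $\eta>0$ and a positive diagonal matrix $\Lambda=\operatorname{diag}(\Lambda_{\mathcal X},\Lambda_{\mathcal Y})$. The primal weight is $1$, as in both theorems of [5]. A PDHG step sends $v=(x,y)$ to $\mathcal T(v)=(x^+,y^+)\in\mathcal Z$, where
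$$
\begin{aligned}
x^+&:=\operatorname{proj}_{\mathcal X}\big(x-\eta\Lambda_{\mathcal X}^{-1}(c-A^\top y)\big),\\
y^+&:=\operatorname{proj}_{\mathcal Y}\big(y+\eta\Lambda_{\mathcal Y}^{-1}(q-A(2x^+-x))\big).
\end{aligned}\tag{1}
$$
The projections use the norms of $\Lambda_{\mathcal X}$ and $\Lambda_{\mathcal Y}$. Define the residual and the canonical matrix by
$$
g(v):=v-\mathcal T(v),\qquad 
P:=\begin{bmatrix}\Lambda_{\mathcal X}/\eta&A^\top\\ A&\Lambda_{\mathcal Y}/\eta\end{bmatrix}.
$$

**Halpern iteration.** From an anchor $v^0$, the reflected iteration is
$$
v^{k+1}:=\frac{k+1}{k+2}\big(2\mathcal T(v^k)-v^k\big)+\frac1{k+2}\,v^0. \tag{2}
$$

**Restarting.** Epoch $j$ runs (2) from the anchor $v^{j,0}$ and produces iterates $v^{j,k}$. Its length $\tau^j$ is the first $k$ with
$$
\|g(v^{j,k})\|_P\le e^{-1}\|g(v^{j,0})\|_P. \tag{3}
$$
The next anchor is $v^{j+1,0}:=\mathcal T(v^{j,\tau^j})$.

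### 2.2 Convergence guarantees

Call $C>0$ a *sharpness constant* if $\operatorname{dist}_P(v,\mathcal Z^\star)\le C\|g(v)\|_P$ for every $v$, feasible or not. The least one is $1/\alpha$ in the notation of [5].

**Proposition 1.** *Suppose that $P\succ0$, that $\operatorname{diam}_P(\mathcal Z)\le D$, and that the method starts in $\mathcal Z$.*

*(a) Without restarts, $\|g(v^k)\|_P\le D/(k+1)$ for all $k\ge0$.*

*(b) If $C$ is a sharpness constant, then $\tau^j\le\lceil eC\rceil$ and $\operatorname{dist}_P(v^{j+1,0},\mathcal Z^\star)\le e^{-j}CD/2$ for all $j\ge0$.*

*(c) If $\gamma\ge0$ and $\operatorname{dist}_P(v,\mathcal Z^\star)\le\gamma\operatorname{gap}(v)$ on $\mathcal Z$, then $1+\gamma D$ is a sharpness constant.*

These general facts are known. Part (a) is Lieder's bound [14], and (b) is the restart argument of Lu and Yang [15]. Part (c) is [5, Lemma 7] carried out in a single norm. Appendix B proves all three from (1)–(3).

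## 3 Applications

### 3.1 Quadratic unconstrained binary optimization (QUBO)

#### 3.1.1 The reformulation

QUBO minimizes $x^\top Wx$ over $\{0,1\}^n$, where $W$ is symmetric. Its *edges* are the $m$ pairs $ij$ with $i<j$ and $W_{ij}\neq0$. They form a set $E$, which splits into $E_+$ and $E_-$ by the sign of $W_{ij}$. As in [5], every node is assumed to lie on an edge. Set
$$
d_i:=W_{ii},\qquad w_{ij}:=2|W_{ij}|,\qquad s:=\|(d;w)\|_2 .
$$
Since $\|W\|_F^2=\|d\|_2^2+\frac12\|w\|_2^2$, we have $s\le\sqrt2\,\|W\|_F$.

The saddle problem of [5], on the normalized data $(d;w)/s$, has
$$
\mathcal X=[0,1]^n,\qquad \mathcal Y=\prod_{ij\in E}[0,\,w_{ij}/s],\qquad c_j=\frac1s\Big(d_j-\sum_{i:\,ij\in E_-}w_{ij}\Big).
$$
Its slack vector $r(x):=q-Ax$ is
$$
r_{ij}(x)=\begin{cases}x_j-x_i,& ij\in E_-,\\ x_j-(1-x_i),& ij\in E_+.\end{cases}\tag{4}
$$
Thus
$$
sL_P(x)=\langle sc,x\rangle+\sum_{ij\in E}w_{ij}\max\{0,r_{ij}(x)\}, \tag{5}
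$$
which is the roof dual objective with its product variables eliminated.

**Diagonal scaling.** The method uses the Pock–Chambolle scaling [17], namely $\Lambda_{\mathcal X}=\operatorname{diag}(\deg(i))$ and $\Lambda_{\mathcal Y}=2I$, with $0<\eta<1$. For every $v=(x,y)$,
$$
2|\langle y,Ax\rangle|\le\sum_{ij\in E}\big(x_i^2+x_j^2+2y_{ij}^2\big)=\|v\|_\Lambda^2\le4m\|v\|_\infty^2 .
$$
Because $v^\top Pv=\|v\|_\Lambda^2/\eta+2\langle y,Ax\rangle$, it follows that $0\prec P\preceq(2/\eta)\Lambda$ and
$$
\|v\|_P\le D\|v\|_\infty,\qquad D:=2\sqrt{2m/\eta}. \tag{6}
$$

#### 3.1.2 Convergence rates

**Theorem 1 (Convergence on QUBO).** *Suppose that $d$ and $w$ are integral and that no node is isolated. Run the method on the problem above, with $0<\eta<1$, from any point of $\mathcal Z$. Put*
$$
C:=1+\frac{16\,s\,m}{\eta}\ \le\ 1+\frac{16}{\eta}\|W\|_F\,m\sqrt2 .
$$

*(a) Without restarts, for all $k\ge0$,*
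$$
\|v^k-\mathcal T(v^k)\|_P\le\frac2{k+1}\sqrt{\frac{2m}\eta}.
$$

*(b) The number $C$ is a sharpness constant. Under the rule (3), no epoch is longer than $\lceil eC\rceil$, and for all $j\ge0$,*
$$
\operatorname{dist}_P(v^{j+1,0},\mathcal Z^\star)\le e^{-j}\,C\sqrt{\frac{2m}\eta}.
$$

Theorem 1 of [5] gives these rates for $n\ge5$ and the starting point $0$, with the larger number $1+\frac{16}\eta\|W\|_F\,m\sqrt n$ in place of $C$.

*Proof.* We have $\mathcal Z\subseteq[0,1]^{n+m}$, so (6) gives $\operatorname{diam}_P(\mathcal Z)\le D$. Proposition 2, proved in Appendix A, gives
$$
\operatorname{dist}_\infty(v,\mathcal Z^\star)\le2s\operatorname{gap}(v)\qquad(v\in\mathcal Z). \tag{7}
$$
By (6), Proposition 1(c) applies with $\gamma=2sD$. Hence $1+2sD^2=C$ is a sharpness constant. The rates are now Proposition 1(a) and (b). ∎

### 3.2 The joint replenishment problem (JRP)

The second theorem of [5] asserts no explicit sharpness constant. It also follows from Proposition 1, by essentially the computation given there, which we include for completeness.

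For $N$ items and $T$ periods, $\mathcal X$ is a product of $NT$ simplices of total $1$. The set $\mathcal Y$ is a product of simplices, with $T$ of total $K_i$ for each $i=0,\dots,N$. Normalization ensures $\sum_{i=0}^NK_i^2\le1$. Further, $Ax=(-x,-x)$, $\Lambda=I$ and $0<\eta<1/\sqrt2$, so $0\prec P\preceq(2/\eta)I$. A simplex of total $t$ has squared Euclidean diameter at most $2t^2$. We may therefore take $D=2\sqrt{T(N+1)/\eta}$.

Hoffman's theorem [12] bounds the distance to the solution set of a consistent finite system of linear inequalities by a constant times the largest violation. The set $\mathcal Z^\star$ is defined by the inequalities of $\mathcal Z$ together with $L(x,y')-L(x',y)\le0$ for each vertex $(x',y')$ of $\mathcal Z$. On $\mathcal Z$ the largest violation is the gap. Proposition 1(c) thus gives $\alpha>0$, and parts (a) and (b) with $C=1/\alpha$ are [5, Theorem 2].

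## 4 Conclusions

The explicit rate for QUBO rests on a rounding that preserves means and never creates a new sign among the slacks (4). This property does not involve the dual box, so it controls both the primal and the dual distance to optimality. The order $sm/\eta$ of the sharpness constant cannot be improved in general (Appendix A.3). That example concerns sharpness only, and gives no lower bound on iteration counts from the origin.

## Appendix A. Sharpness for QUBO

We use the setting of Section 3.1.

**Proposition 2 (Error bounds).** *Let $d$ and $w$ be integral. For all $x\in\mathcal X$ and $y\in\mathcal Y$,*
$$
\operatorname{dist}_\infty(x,\mathcal X^\star)\le2s\big(L_P(x)-\mathrm{OPT}\big),\qquad
\operatorname{dist}_\infty(y,\mathcal Y^\star)\le2\big(\mathrm{OPT}-L_D(y)\big).
$$

Since $w$ is a nonzero integer vector, $s\ge1$. Adding the two bounds therefore gives (7).

### A.1 Threshold rounding

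For a box $B\subseteq\mathbb R^E$, put $F_B(x):=\max_{y\in B}L(x,y)$. Note that $F_{\mathcal Y}=L_P$.

**Lemma 1 (Rounding).** *For each $x\in[0,1]^n$ there is a random half-integral point $\hat x$ such that $\mathbb E\,\hat x=x$ and $\mathbb E\,F_B(\hat x)=F_B(x)$ for every box $B$. In particular, every $F_B$ has a half-integral minimizer on $[0,1]^n$.*

*Proof.* Draw $U$ uniformly from $[0,1]$ and let $\hat x_i:=\rho(x_i)$, where
$$
\rho(t):=\tfrac12\mathbf 1[t>U]+\tfrac12\mathbf 1[t\ge1-U].
$$
On $[0,1]$ the function $\rho$ is nondecreasing, with $\rho(1-t)=1-\rho(t)$ and $\mathbb E\,\rho(t)=t$.

By (4), each slack has the form $r_{ij}(x)=a-b$ with $r_{ij}(\hat x)=\rho(a)-\rho(b)$. So a slack that is positive at $\hat x$ is positive at $x$, and one that is negative at $\hat x$ is negative at $x$.

A point of $B$ maximizes $L(x,\cdot)$ exactly when it takes the upper endpoint at each positive slack and the lower endpoint at each negative slack. Hence a fixed maximizer $y$ for $x$ is also a maximizer for every outcome of $\hat x$. As $L(\cdot,y)$ is affine,
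$$
\mathbb E\,F_B(\hat x)=\mathbb E\,L(\hat x,y)=L(x,y)=F_B(x).
$$
Some outcome has $F_B(\hat x)\le F_B(x)$, which gives the last claim. ∎

### A.2 Proof of Proposition 2

*Step 1: the primal bound.* By (5), $2sL_P$ takes integer values at half-integral points. By Lemma 1, one of those values is $2s\,\mathrm{OPT}$. The primal bound therefore holds at half-integral points: its left side is $0$ at an optimal one, while at any other its left side is at most $1$ and its right side is at least $1$. For general $x$, Lemma 1 and the convexity of distance to a convex set give
$$
\operatorname{dist}_\infty(x,\mathcal X^\star)\le\mathbb E\operatorname{dist}_\infty(\hat x,\mathcal X^\star)\le2s\big(\mathbb E\,L_P(\hat x)-\mathrm{OPT}\big)=2s\big(L_P(x)-\mathrm{OPT}\big).
$$

*Step 2: the dual bound.* Put $t:=2(\mathrm{OPT}-L_D(y))\ge0$ and consider the box
$$
B:=\{y'\in\mathcal Y:\|y'-y\|_\infty\le t\}.
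$$
We must show that $B$ meets $\mathcal Y^\star$.

Let $h$ be half-integral, so that each nonzero slack $r_{ij}(h)$ has absolute value at least $\frac12$. For each nonzero slack, move $y_{ij}$ in the direction of its sign as far as $B$ allows. Call the resulting point $y'$. None of these moves decreases $L(h,\cdot)$. There are two cases.

- Some coordinate moves by $t$. Then $L(h,y')\ge L(h,y)+t/2\ge L_D(y)+t/2=\mathrm{OPT}$.
- Otherwise every move is stopped by a bound of $\mathcal Y$. Then $y'$ maximizes $L(h,\cdot)$ over all of $\mathcal Y$, so $L(h,y')=L_P(h)\ge\mathrm{OPT}$.

Thus $F_B\ge\mathrm{OPT}$ at every half-integral point, and by Lemma 1 on all of $\mathcal X$. The minimax theorem on $\mathcal X\times B$ gives
$$
\max_{y'\in B}L_D(y')=\min_{x\in\mathcal X}F_B(x)\ge\mathrm{OPT}.
$$
A maximizer on the left lies in $B\cap\mathcal Y^\star$. ∎

### A.3 A matching example

This example is not needed for Theorem 1. Take the Laplacian of the star with center $1$ and leaves $2,\dots,m+1$, and add $1$ to its $(1,1)$ entry to obtain $W$. Then
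$$
L(x,y)=\frac{x_1}s+\sum_{j=2}^{m+1}\Big(y_{1j}-\frac1s\Big)(x_j-x_1),\qquad \mathcal Y=[0,2/s]^m .
$$
Hence $sL_P(x)=x_1+\sum_j|x_j-x_1|$ and $\mathcal X^\star=\{0\}$.

Let $\mathbf 1$ be the all-ones vector. Put $u:=(\mathbf 1,0)$ and $v:=(\mathbf 1,y)$, where every $y_{1j}=\frac1s+\frac1{2sm}$. We have $q=0$, $A\mathbf 1=0$ and $c-A^\top y=\Lambda_{\mathcal X}\mathbf 1/(2sm)$. So (1) gives $g(v)=\frac{\eta}{2sm}u$.

Since $A\mathbf 1=0$, the vector $u$ is $P$-orthogonal to every vector $(0,y')$. Therefore $\operatorname{dist}_P(v,\mathcal Z^\star)\ge\|u\|_P$. Every sharpness constant for this instance is at least $2sm/\eta$, which exceeds one ninth of the constant in Theorem 1.

## Appendix B. Proof of Proposition 1

The argument is standard. It uses the proximal form of PDHG [10], a potential function of the kind in [6, 16], and the restart argument of [15].

Let $v=(x,y)$ be arbitrary and let $u=(x',y')\in\mathcal Z$. The optimality conditions of the two projections in (1) rearrange to
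$$
\begin{aligned}
L(x^+,y^+)-L(x',y^+)&\le\big\langle\Lambda_{\mathcal X}(x-x^+)/\eta+A^\top(y-y^+),\ x^+-x'\big\rangle,\\
L(x^+,y')-L(x^+,y^+)&\le\big\langle A(x-x^+)+\Lambda_{\mathcal Y}(y-y^+)/\eta,\ y^+-y'\big\rangle .
\end{aligned}
$$
Their sum is
$$
L(x^+,y')-L(x',y^+)\le\langle g(v),\,\mathcal T(v)-u\rangle_P. \tag{8}
$$
Apply (8) to $v$ with $u=\mathcal T(\tilde v)$, and to $\tilde v$ with $u=\mathcal T(v)$. On adding, the left sides cancel:
$$
\langle g(v)-g(\tilde v),\ \mathcal T(v)-\mathcal T(\tilde v)\rangle_P\ge0. \tag{9}
$$

*Part (a).* Write $p^k:=\mathcal T(v^k)$, $g^k:=g(v^k)$ and $a^k:=v^0-p^k-(k+1)g^k$, so that $a^0=0$. For $k\ge1$, the recursion (2) reads
$$
v^0=(k+1)(p^k+g^k)-k(p^{k-1}-g^{k-1}).
$$
Substituting gives $a^k=k(p^k-p^{k-1}+g^{k-1})$ and $a^{k-1}=(k+1)(p^k-p^{k-1}+g^k)$. By (9),
$$
(k+1)\langle g^k,a^k\rangle_P-k\langle g^{k-1},a^{k-1}\rangle_P=k(k+1)\langle g^k-g^{k-1},\,p^k-p^{k-1}\rangle_P\ge0 .
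$$
So $\langle g^k,a^k\rangle_P\ge0$ for all $k$. For $u\in\mathcal Z^\star$ the left side of (8) is nonnegative, so also $\langle g^k,p^k-u\rangle_P\ge0$. Adding these two inequalities gives $(k+1)\|g^k\|_P^2\le\langle g^k,v^0-u\rangle_P$. By Cauchy–Schwarz,
$$
\|g(v^k)\|_P\le\frac{\operatorname{dist}_P(v^0,\mathcal Z^\star)}{k+1}\le\frac D{k+1}. \tag{10}
$$

*Part (b).* Sharpness and (10) give $\|g(v^{j,k})\|_P\le C\|g(v^{j,0})\|_P/(k+1)$. So (3) holds as soon as $k+1\ge eC$, which bounds $\tau^j$.

Taking $\tilde v=\mathcal T(v)$ in (9) gives $\langle g(v)-g(\tilde v),g(\tilde v)\rangle_P\ge0$, and hence $\|g(\mathcal T(v))\|_P\le\|g(v)\|_P$. By (3), the residual therefore shrinks by a factor of at least $e$ from each anchor to the next. Using (10) at $k=0$ and $e>2$,
$$
\operatorname{dist}_P(v^{j+1,0},\mathcal Z^\star)\le C\|g(v^{j+1,0})\|_P\le Ce^{-j-1}D\le e^{-j}CD/2 .
$$

*Part (c).* Maximizing (8) over $u\in\mathcal Z$ gives $\operatorname{gap}(\mathcal T(v))\le D\|g(v)\|_P$. By the triangle inequality,
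$$
\operatorname{dist}_P(v,\mathcal Z^\star)\le\|g(v)\|_P+\gamma\operatorname{gap}(\mathcal T(v))\le(1+\gamma D)\|g(v)\|_P .\qquad∎
$$
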